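# On the stability of flow-aware CSMA without links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under flow-aware CSMA, every flow contends for the channel on its own. The algorithm makes no use of links, yet the known proofs of its optimality group the flows into finitely many links or regions. We remove this grouping. Flows arrive as a Poisson process, and each flow and each pair of flows carries an independent mark. Interference is an arbitrary measurable rule on these marks, provided that a single flow is feasible and that subsets of feasible sets are feasible. Assuming ideal sensing, time-scale separation and normalized attempt rates bounded above and away from zero, we prove that flow-aware CSMA stabilizes the network whenever any policy does, for all flow sizes of finite mean. We also give a lower bound on the geometric mean of the flow throughput. It involves neither a number of links nor higher moments of the flow size, and its exponent is optimal up to a constant factor.

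## 1. Introduction

CSMA (Carrier Sense Multiple Access) can waste capacity when it is run by each link. Bonald and Feuillet [1] showed that the waste disappears when it is run by each *flow*: for finitely many links, any conflict graph and exponential flow sizes, the network is stable in the interior of the capacity region. The reason is that a congested link holds many flows and so attempts more often. The algorithm itself, however, never asks which link a flow belongs to. Is it still optimal when there are no links, so that no two flows need have the same conflicts?

Two scenarios motivate the question. In the first, each transfer takes place between a new pair of nodes at random positions. One may try to recover links by cutting space into small regions. The second scenario shows the limits of this idea. Two cells have traffic intensities $\rho_1,\rho_2$. Flows of the same cell conflict, and because of shadowing, two flows of different cells conflict independently with some probability in $(0,1)$. No two regions can safely be activated together, so scheduling by regions requires $\rho_1+\rho_2<1$. By matching individual flows, a central controller only needs $\max(\rho_1,\rho_2)<1$. It is not clear that CSMA does as well, since the flows that stay in the network are not a typical sample: they tend to be those that are hard to match.

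Our main result, Theorem 1, is that flow-aware CSMA is optimal in both scenarios, and more generally whenever interference is determined by independent marks on flows and pairs of flows. We keep the Poisson arrivals and the idealized packet level of [1], including time-scale separation, and take normalized attempt rates in a fixed interval $[1/\kappa,\kappa]$. We need no geometry, no regularity, no bound on the number of simultaneous transmissions, and only a finite mean flow size.

The proof is quantitative. Suppose that the traffic offered during a time $T\ge1$, made of flows of unit size, can be served in mean time $(1-\epsilon)T$, with $\epsilon\le1/2$. Theorem 2 states that the geometric mean throughput is then at least $(\epsilon/(\kappa(1+\rho)T))^{C_0/\epsilon}$, where $\rho$ is the total traffic intensity and $C_0$ is an absolute constant. The order $1/\epsilon$ of the exponent of $T$ cannot be improved.

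Section 2 reviews earlier work and Section 3 describes the model. Section 4 proves optimality from a counting lemma, which is established in Section 5. Section 6 deals with throughput and Section 7 concludes.

## 2. Related work

Maximal weight scheduling stabilizes a finite set of links whenever possible [3], and suitable adaptive versions of CSMA do the same [4, 5, 6]. At flow level, optimality was proved in [1] and extended to several channels in [2]; see [7] for a scheme combined with congestion control. These results concern a fixed finite set of links. The Lyapunov function of [1] depends on the number of flows per link, and the comparison with maximal weight scheduling loses a term that grows with the number of schedules. Neither tool is available here.

When users appear in a continuum of locations, maximal weight scheduling over regions can be inefficient [8]. The closest work to ours is that of Bouman, Borst and van Leeuwaarden [9]. In a slotted model on a compact space, they serve a uniformly chosen admissible set of users, which is the discrete analogue of flow-aware CSMA. They prove stability whenever some region-based algorithm is stable, and deduce optimality in a broad range of spatial scenarios. We compare CSMA with *all* policies, and the two-cell scenario shows that this is a strictly stronger benchmark. Recent throughput-optimal policies for jobs with continuous resource requirements also rely on discretization [10]. A different spatial model with carrier sensing is studied in [11]. Applied to finitely many links, our results also address two questions left open in [1], on general flow sizes and on throughput bounds.

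Several ingredients are borrowed. The load is defined by subadditivity, in the spirit of the saturation rule [12]. The entropy of the CSMA measure is used in [4, 6], and weights based on ages are classical in switches [13]. Passing from existence to counting by sampling is the supersaturation argument of extremal combinatorics [14]. To handle the biased population of flows we use hypergraph containers [15, 16]. Lemma 3 is the algorithm of Campos and Samotij [17, Section 4], with its output restated in the form we need. The new steps are the use of normalized ages in place of queue lengths, and the counting inequality of Lemma 2.

## 3. Model

**Wireless network.** Each flow $i$ has a mark $y_i$, with law $\nu$ on a standard Borel space. It may contain positions, a power and a size. Each unordered pair of flows has a mark $z_{ij}$, uniform on $[0,1]$. All marks are independent.

Whether a finite set $S$ of flows is a *feasible schedule* is decided by a measurable rule, which depends only on the marks of the flows and pairs within $S$, and not on their numbering. We assume that single flows are feasible, and that subsets of feasible schedules are feasible. This covers conflict graphs on links, protocol models, and thresholds on the signal-to-interference ratio with cumulative interference and independent shadowing.

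**Traffic.** Flows arrive at the times $t_i$ of a Poisson process of rate $\lambda>0$, independent of the marks. The *size* $\sigma_i=\sigma(y_i)>0$ is the transmission time of flow $i$ at its physical rate. Its mean $\bar\sigma$ is finite. The traffic intensity and the size-biased law of the marks are
$$\rho=\lambda\bar\sigma,\qquad \nu^*(dy)=\sigma(y)\,\nu(dy)/\bar\sigma .$$

**Load.** For a finite set $V$ of flows, let $\chi(V)$ be the time needed to give one unit of service to each:
$$\chi(V)=\min\Big\{\sum_S x_S:\ x_S\ge0,\ \sum_{S\ni i}x_S\ge1\text{ for all }i\in V\Big\},$$
where $S$ ranges over the feasible subsets of $V$. This function is monotone, subadditive and at most $|V|$. Let $B_T$ consist of a Poisson number of flows, of mean $\rho T$, with marks of law $\nu^*$. We define the *load* $\ell$ by
$$\ell(T)=\frac{\mathbb E\chi(B_T)}{T},\qquad \ell=\lim_{T\to\infty}\ell(T)=\inf_{T>0}\ell(T).$$
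The limit exists by subadditivity.

For the links of [1], the law of large numbers shows that $\ell<1$ exactly when the vector of traffic intensities is in the interior of the capacity region. In the two-cell scenario, $\ell=\max(\rho_1,\rho_2)$, since a dense random bipartite graph has a matching that covers almost all of its smaller side.

**Flow-level dynamics.** The network is empty up to time 0. Let $X_t$ be the set of flows present at time $t$. A *policy* selects at each time a probability distribution on the feasible subsets of $X_t$. Flow $i$ is served at rate $\phi_i(t)$, the probability that the schedule contains $i$, and leaves when it has received service $\sigma_i$. We denote by $W(t)$ the total remaining work.

**Stability condition.** The network is *stable* if
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(X_u=\emptyset)\,du>0 .$$
For a policy that depends only on the flows present, the busy periods are i.i.d., and stability means that they have finite mean. The network then converges to a stationary regime. In the Markov model of [1], this is positive recurrence.

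**Proposition 1.** *Under any policy, even one that knows the future, $\liminf W(t)/t\ge \ell-1$ almost surely. If $\ell\ge1$, no policy is stable.*

We defer the proof to the Appendix.

## 4. Flow-aware CSMA

**Algorithm.** Each flow alternates between backoff periods and attempts. An attempt results in a packet transmission if the set of active flows remains feasible. Let $\alpha_i=\alpha(y_i)$ be the normalized attempt rate of flow $i$, that is, its mean packet transmission time divided by its mean backoff time. Throughout, we assume that for some $\kappa\ge1$,
$$1/\kappa\le\alpha_i\le\kappa .$$

**Equivalent scheduling.** For a fixed set $X$ of flows, the activity process is a loss network, as in [1]. Its stationary distribution on the feasible subsets of $X$ is
$$p(S)=\frac1{Z(X)}\prod_{i\in S}\alpha_i,\qquad Z(X)=\sum_{S\subset X\text{ feasible}}\ \prod_{i\in S}\alpha_i. \tag{1}$$
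Under time-scale separation, flow-aware CSMA is the policy that applies (1) to $X_t$. We write $Z_t=Z(X_t)$.

**Suboptimality for dependent flows.** The independence of the flows cannot simply be dropped. Let flows of unit size arrive in pairs at rate $\lambda$, each compatible only with its partner, and let $\alpha_i=1$. Serving one pair at a time is stable for $\lambda<1$. Under (1), $x$ pairs are served at total rate $2x/(1+3x)$, so the network is unstable for $\lambda>2/3$.

**Optimality.** No such loss occurs in the model of Section 3.

**Theorem 1.** *Flow-aware CSMA is stable if $\ell<1$. Hence it is stable whenever some policy is.*

*Proof.* Extend the arrival process to negative times, without admitting these flows into the network. Let $\Pi_t\supset X_t$ be the set of all flows that arrived by time $t$, present or not. The *normalized age* of $i\in\Pi_t$ is
$$a_i=a_i(t)=(t-t_i)/\sigma_i .$$
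By the mapping theorem, the points $(a_i,y_i)$ form a Poisson process of intensity $\rho\,da\,\nu^*(dy)$. Thus *the normalized ages form a Poisson process of rate $\rho$ on $\mathbb R_+$, independent of the marks*, whatever the flow size distribution.

Let $\beta=1/(e\kappa)$ and, for finite $X\subset\Pi_t$,
$$H_t(X)=\sum_{i\in X}\frac1{\beta+a_i(t)} .$$
If $d_i(t)$ is the time spent in the network by flow $i$ up to $t$, then
$$G(t):=\int_0^tH_u(X_u)\,du=\sum_i\sigma_i\log\Big(1+\frac{d_i(t)}{\beta\sigma_i}\Big)<\infty. \tag{2}$$
We compare $H$ with $\log Z$ in both directions. The first lemma says that a large $Z$ forces long sojourn times.

**Lemma 1.** *Let $d_i$ be the time spent in the network by flow $i$ during $[s,t]$. Then*
$$\int_s^t\log Z_u\,du\le\sum_i\sigma_i\log\Big(1+\frac{d_i}{\beta\sigma_i}\Big).$$

*Proof.* By (1), $\log Z$ equals the entropy of $p$ plus $\sum_i\phi_i\log\alpha_i$. This entropy is at most the sum of the entropies of the indicators of $\{i\in S\}$, each at most $\phi_i\log(e/\phi_i)$. Hence
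$$\log Z\le\sum_i\phi_i\log\frac1{\beta\phi_i}.$$
Let $b_i\le\sigma_i$ be the service received by $i$ during $[s,t]$. By concavity, the integral of the $i$-th term is at most $b_i\log(d_i/(\beta b_i))$. This is at most $b_i\log(1+d_i/(\beta b_i))$, which is increasing in $b_i$. ∎

The second lemma says that any set containing many recent flows, however it was selected, has many feasible subsets. It does not involve the dynamics and is proved in Section 5.

**Lemma 2.** *Assume that*
$$T\ge1,\qquad 0<\delta\le1/2,\qquad \ell(T)+\delta\le c\le2, \tag{3}$$
*and define the nonnegative stationary process*
$$R_t=\sup_{X\subset\Pi_t\text{ finite}}\{H_t(X)-c\log Z(X)\}.$$
*Then $\mathbb Ee^{\theta R_0}<\infty$ for all $\theta>0$ and, for some absolute constant $C_1$,*
$$\mathbb ER_0\le C_1\,\rho\log\frac{\kappa(1+\rho)T}{\delta}.$$

Since $\ell<1$, there are $T\ge1$ and $\epsilon\in(0,1/2]$ with $\ell(T)\le1-\epsilon$. Take $\delta=\epsilon/2$ and $c=1-\epsilon/2$. Lemma 1, (2) and the definition of $R$ give
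$$\int_0^t\log Z_u\,du\le G(t)\le c\int_0^t\log Z_u\,du+\int_0^tR_u\,du,$$
and therefore
$$\int_0^t\log Z_u\,du\le G(t)\le\frac2\epsilon\int_0^tR_u\,du. \tag{4}$$

It remains to show that the network empties. Fix $b>8\,\mathbb ER_0/\epsilon$. Call a time $u$ *calm* if $\int_s^u\log Z_v\,dv\le b(u-s)$ for all $s<u$. By the one-sided maximal inequality, the times in $[0,t]$ that are not calm have Lebesgue measure at most $b^{-1}\int_0^t\log Z_v\,dv$. By (4), this has mean at most $t/4$.

A flow in the network is served at rate at least $1/(\kappa Z)$. If flow $i$ is present at a calm time $u$, Jensen's inequality gives
$$\sigma_i\ge\int_{t_i}^u\frac{dv}{\kappa Z_v}\ge\frac{u-t_i}{\kappa e^b},\qquad\text{that is,}\qquad a_i(u)\le\kappa e^b. \tag{5}$$
So $W(u)$ is at most the total size of the flows of $\Pi_u$ with $a_i\le\kappa e^b$. This total is almost surely finite and its law does not depend on $u$. Choose $w$ so that it exceeds $w$ with probability at most $1/4$. Then
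$$\frac1t\int_0^t\mathbb P(W(u)\le w)\,du\ge\frac12 .$$
A nonempty network works at total rate at least $1-1/Z\ge1/(1+\kappa)$. Let $w'=(1+\kappa)w$. On the event that $W(u)\le w$ and no flow arrives in $(u,u+w']$, the network is empty at time $u+w'$. Thus $\mathbb P(X_{u+w'}=\emptyset)\ge e^{-\lambda w'}\mathbb P(W(u)\le w)$, which proves stability. The second assertion follows from Proposition 1. ∎

## 5. Counting feasible schedules

We now prove Lemma 2. We assume (3) and drop the time index, so that $\Pi$ has Poisson ages of rate $\rho$ and independent marks of law $\nu^*$. For a finite set $\Omega$, we write $\Omega_p$ for the random subset that keeps each element independently with probability $p$.

**Containers.** There are too many subsets of $\Pi$ for a union bound. The next lemma reduces their number.

**Lemma 3** (after [17]). *Let $\mathcal I$ be a nonempty family of subsets of a finite set $\Omega$, closed under taking subsets. Let $0<p\le\eta<1$ and $q=p/\eta$. There is a family $\mathcal A$ of at most $(e/q)^{q|\Omega|}$ subsets of $\Omega$ such that:*

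1. *each $I\in\mathcal I$ is contained in some $A\in\mathcal A$;*
2. *for each $A\in\mathcal A$, there is a random set $J\in\mathcal I$, coupled so that $J\subset\Omega_p$, with $\mathbb P(v\in J)\ge(1-\eta)p$ for all $v\in A$.*

*Proof.* Order $\Omega$. Given $I\in\mathcal I$, we maintain sets $F\subset I\subset A$, starting from $F=\emptyset$ and $A=\Omega$. Let $E$ be the event $\{F\cup(A\cap\Omega_p)\in\mathcal I\}$. Its probability is at least $(1-p)^{|A|}$.

As long as some $v\in A$ satisfies $\mathbb P(v\in\Omega_p\mid E)<(1-\eta)p$, take the first such $v$. It is not in $F$, since $E$ does not depend on the coordinates in $F$.

- If $v\in I$, add $v$ to $F$. Then $\mathbb P(E)$ is replaced by $\mathbb P(E\mid v\in\Omega_p)\le(1-\eta)\mathbb P(E)$.
- Otherwise, remove $v$ from $A$. Then $\mathbb P(E)$ is replaced by $\mathbb P(E\mid v\notin\Omega_p)\le\mathbb P(E)/(1-p)$.

At the end, $(1-p)^{|A|}\le(1-\eta)^{|F|}(1-p)^{|A|-|\Omega|}$. Since $p\le\eta$, this gives
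$$|F|\le|\Omega|\,\frac{\log(1-p)}{\log(1-\eta)}\le q|\Omega| .$$
An examined element belongs to $I$ if and only if it belongs to the final $F$. So $F$ determines the whole run, and the final sets $A$ number at most $\sum_{j\le q|\Omega|}\binom{|\Omega|}j\le(e/q)^{q|\Omega|}$.

Let $J$ have the law of $A\cap\Omega_p$ given the final event $E$. Then $J\in\mathcal I$, and the stopping rule gives the bound on its marginals. As $E$ is a decreasing event, each element belongs to $J$ with probability at most $p$ given the status of all the others. Revealing the elements one at a time yields the coupling. ∎

**Ages.** We first find one feasible schedule of large total age. For finite $Q\subset\Pi$, let
$$M(Q)=\max_{S\subset Q\text{ feasible}}\ \sum_{i\in S}a_i,\qquad\text{and let}\qquad D=\sup_Q\{|Q|-cM(Q)\}.$$

**Lemma 4.** *For all $x\ge0$, $\mathbb P(D>x)\le\Gamma e^{-x/\Gamma}$, where $\Gamma=((1+\rho)T/\delta)^{C_2}$ and $C_2$ is an absolute constant.*

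*Proof.* Set
$$r=1+\rho,\quad L=\lceil6r/\delta\rceil,\quad\eta=\delta/24,\quad q=L^{-6},\quad p=\eta q,\quad h=T/p .$$
For $x>0$, let $Y_x=\max\{|Q|:M(Q)\le x\}$. We first show that
$$\mathbb EY_h\le(c-\delta/2)h. \tag{6}$$

Let $V$ be the set of flows of age at most $h$. Since single flows are feasible, $M(Q)\le h$ implies $Q\subset V$. Number the flows of $V$ at random, and condition on their number and marks, including pair marks, but not on their ages. We denote this conditioning by $V$. The *levels* $l_i=\lfloor La_i/h\rfloor$ are then independent and uniform on $\{0,\dots,L-1\}$.

Let $\Omega=V\times\{0,\dots,L-1\}$. Call $I\subset\Omega$ *light* if $k_1+\dots+k_m\le L$ whenever $(i_1,k_1),\dots,(i_m,k_m)\in I$ and $i_1,\dots,i_m$ are distinct flows that form a feasible schedule. Apply Lemma 3 to the light sets. The resulting family $\mathcal A$ does not depend on the ages. If $M(Q)\le h$, then $\{(i,l_i):i\in Q\}$ is light. Hence
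$$Y_h\le\max_{A\in\mathcal A}N_A,\qquad N_A=\#\{i\in V:(i,l_i)\in A\}.$$
Each $N_A$ is a sum of $|V|$ independent Bernoulli variables, with total mean $|A|/L$. Moreover, $\log|\mathcal A|\le L|V|\,q\log(e/q)\le2L|V|\sqrt q$. By Hoeffding's lemma,
$$\mathbb E[Y_h\mid V]\le\max_{A}\frac{|A|}L+\sqrt{\frac{|V|\log|\mathcal A|}2}\le\max_A\frac{|A|}L+\frac{|V|}L. \tag{7}$$

We now bound $|A|$. Let $U$ be the set of flows that appear in $A$, and $k_i$ the largest level with $(i,k_i)\in A$. Then $|A|\le|V|+\sum_{i\in U}k_i$. Take $J$ from Lemma 3 and let $U'=\{i\in U:(i,k_i)\in J\}$. Since $J$ is light, every feasible $S\subset U'$ satisfies $\sum_{i\in S}k_i\le L$. Summing over an optimal solution in the definition of $\chi(U')$, we get
$$\sum_{i\in U'}k_i\le L\chi(U').$$
The set $U'$ contains each $i\in U$ with probability at least $(1-\eta)p$, and is contained in a copy of $V_p$. Therefore
$$(1-\eta)p\sum_{i\in U}k_i\le L\,\mathbb E[\chi(V_p)\mid V].$$
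Unconditionally, $V_p$ has the law of $B_T$, because $ph=T$. Taking expectations in (7),
$$\frac{\mathbb EY_h}h\le\frac{\ell(T)}{1-\eta}+\frac{2\rho}L\le\ell(T)+4\eta+\frac\delta3\le c-\frac\delta2,$$
which is (6).

Next, colour the flows of $\Pi$ uniformly with $k$ colours and divide all ages by $k$. The colour classes become independent copies of $\Pi$. Thus $Y_{kh}$ is at most a sum of $k$ independent copies of $Y_h$.

The variable $\xi=Y_h/h$ is at most $|V|/h$. Since $h\ge1$, it follows that $\mathbb Ee^{\xi/r}\le e^2$. For $0\le\theta\le1/(2r)$ we have $e^{\theta\xi}\le1+\theta\xi+4r^2\theta^2e^{\xi/r}$. With $\theta=\delta/(120r^2)$, inequality (6) gives $\mathbb Ee^{\theta\xi}\le e^{\theta(c-\delta/4)}$.

Finally, if $D>x$, then $Y_{kh}>x+c(k-1)h$ for some $k\ge1$. So
$$\mathbb P(D>x)\le\sum_{k\ge1}e^{-\theta x/h+\theta c-k\theta\delta/4}\le\frac5{\theta\delta}\,e^{-\theta x/h}.$$
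Both $5/(\theta\delta)$ and $h/\theta$ are bounded by a fixed power of $rT/\delta$, which is at least 2. ∎

**Sampling.** Applied to a random sample, Lemma 4 yields many feasible schedules.

*Proof of Lemma 2.* Fix $s>0$. Keep each flow with $a_i>\kappa s$ independently with probability $s/a_i$, discard all other flows, and give each kept flow the new age
$$a_i'=s\log\frac{a_i}{\kappa s}.$$
Since $da'=s\,da/a$, the resulting process $\Pi'$ has the same law as $\Pi$. Let $M'$ and $D'$ be the corresponding quantities.

Condition on $\Pi$. Take any finite $X\subset\Pi$ and let $Q=X\cap\Pi'$. Then
$$\mathbb E[\,|Q|\mid\Pi]=\sum_{i\in X,\ a_i>\kappa s}\frac s{a_i}.$$
Bounding the maximum in $M'$ by a sum,
$$\mathbb E[e^{M'(Q)/s}\mid\Pi]\le\sum_{S\subset X\text{ feasible}}\ \prod_{i\in S}\Big(\frac s{a_i}\cdot\frac{a_i}{\kappa s}\Big)\le Z(X).$$
By Jensen's inequality, $\mathbb E[M'(Q)\mid\Pi]\le s\log Z(X)$. We take conditional expectations in $|Q|\le cM'(Q)+D'$, divide by $s$, and take the supremum over $X$:
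$$R\le\sum_{i\in\Pi,\ a_i\le\kappa s}\frac1{\beta+a_i}+\frac1s\,\mathbb E[D'\mid\Pi]. \tag{8}$$

The first term is at most a multiple of a Poisson variable. By Lemma 4 and Jensen's inequality, the second has a finite exponential moment of order $2\theta$ when $s>2\theta\Gamma$. As $s$ is arbitrary, the Cauchy–Schwarz inequality shows that $R$ has all exponential moments.

Taking means in (8) gives
$$\mathbb ER\le\rho\log(1+e\kappa^2s)+\Gamma^2/s .$$
If $\rho\ge\delta/4$, the choice $s=4\Gamma^2/\delta$ proves the bound.

If $\rho<\delta/4$, superpose $k$ independent copies of $\Pi$, with fresh pair marks between copies and $\delta/4\le k\rho\le\delta/2$. The superposition satisfies (3) with $\delta/2$ in place of $\delta$, because $\chi(V)\le|V|$. Since $H$ is additive and $Z$ is submultiplicative over disjoint sets, its variable $R$ is at least the sum of those of the copies. Apply the previous case and divide by $k$. ∎

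## 6. Throughput performance

Assume that $\ell<1$. Let $\sigma$ and $d$ be the size and the duration of a typical flow in the stationary regime. Its throughput, as a fraction of its physical rate, is $\sigma/d\le1$.

**Geometric mean throughput.** We weight flows by their size and define
$$\gamma=\exp\Big(\frac{\mathbb E[\sigma\log(\sigma/d)]}{\bar\sigma}\Big).$$
By Markov's inequality, at least half of the traffic belongs to flows whose throughput is at least $\gamma^2$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $\ell(T)\le1-\epsilon$ with $T\ge1$ and $0<\epsilon\le1/2$, then under flow-aware CSMA*
$$\gamma\ge\Big(\frac{\epsilon}{\kappa(1+\rho)T}\Big)^{C_0/\epsilon}.$$

*Proof.* By (2) and the renewal-reward theorem, almost surely,
$$\frac{G(t)}t\to g:=\lambda\,\mathbb E\Big[\sigma\log\Big(1+\frac d{\beta\sigma}\Big)\Big]\ge\rho\log\frac1\gamma. \tag{9}$$
By (4) and Fatou's lemma, $g\le2\,\mathbb ER_0/\epsilon$. Apply Lemma 2 with $\delta=\epsilon/2$. ∎

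**Networks of links.** For $K$ links, $\ell(T)$ depends only on the conflict graph and the traffic intensities. The bound is therefore insensitive to the flow size distributions. The number of flows of $B_T$ on each link has variance at most $T$. Serving the excess over the mean one link at a time gives $\ell(T)\le\ell+K/\sqrt T$. Taking $T=(K/\epsilon)^2$ and noting that $\rho\le K$, we obtain, for an absolute constant $C_0'$,
$$\gamma\ge\Big(\frac\epsilon{\kappa K}\Big)^{C_0'/\epsilon}\qquad\text{whenever }\ell\le1-2\epsilon .$$
For fixed $\kappa$ and any fixed load below 1, the geometric mean throughput thus decays at most polynomially in the number of links, on every conflict graph.

The exponent in Theorem 2 has the right order, already in the model of [1].

**Proposition 2.** *Let $\epsilon=1/(12m)$ for an integer $m\ge2$. For arbitrarily large $T$, there is a network of finitely many links, with exponential flow sizes, $\kappa=1$, $\rho\le2$ and $\ell(T)\le1-\epsilon$, for which*
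$$\gamma\le C_\epsilon\,T^{-1/(144\epsilon)},$$
*where $C_\epsilon$ depends only on $\epsilon$.*

**Mean throughput.** The metric used in [1] is $\bar\sigma/\mathbb Ed$, which equals $\rho/\mathbb E|X|$ by Little's law. It is positive under a mild additional condition.

**Proposition 3.** *If $\ell<1$ and $\mathbb E\sigma^{1+\zeta}<\infty$ for some $\zeta>0$, then the stationary number of flows under flow-aware CSMA has finite moments of all orders.*

Both propositions are proved in the Appendix.

## 7. Conclusion

The optimality of flow-aware CSMA does not depend on flows sharing links. With independent marks, a large population of recent flows necessarily contains many feasible schedules, and the algorithm spreads its service over all of them. Comparing these two facts gives stability up to the largest possible load, together with a throughput bound.

We have kept ideal sensing and time-scale separation. The latter is a real restriction, since aggressive queue-based access can be unstable without it [18]. Two questions remain within the present model. We do not know whether Proposition 3 holds under a finite mean alone, with a bound that is uniform over the flow size distributions. Nor do we know which forms of dependence between flows preserve optimality.

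## Appendix

### Proof of Proposition 1

Let $\tau_n$ be the least time needed to serve the first $n$ flows in full, ignoring arrival times. By Kingman's subadditive ergodic theorem, $\tau_n/n\to\inf_n\mathbb E\tau_n/n$ almost surely. Let $\chi_N$ be the mean of $\chi$ for $N$ flows with marks of law $\nu^*$. By subadditivity $\chi_N/N$ converges, and its limit is $\ell/\rho$. We claim that for every $n$,
$$\frac\ell\rho\le\frac{\mathbb E\tau_n}{n\bar\sigma}. \tag{10}$$

Since subsets of feasible schedules are feasible, some optimal solution $(x_S)$ for $\tau_n$ gives each flow exactly $\sigma_i$. Choose the one of least Euclidean norm, a choice that is measurable and does not depend on the numbering. For $|S|=m$ with $1\le m\le n$, define
$$k(S)=\binom{n-1}{m-1}\,\frac{\bar\sigma^{\,m-1}}{\prod_{i\in S}\sigma_i}\ \mathbb E[x_S\mid\text{marks within }S].$$
This is a symmetric function of the marks within $S$, and it vanishes when $S$ is infeasible. Write $\mathbb E^*$ for the expectation when the flow marks have law $\nu^*$, and $[m]=\{1,\dots,m\}$. A change of measure in the identities $\sum_{S\ni1}x_S=\sigma_1$ and $\sum_Sx_S=\tau_n$ gives
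$$\sum_{m=1}^n\mathbb E^*[k([m])\mid y_1]=1,\qquad\sum_{m=1}^n\frac{\mathbb E^*k([m])}m=\frac{\mathbb E\tau_n}{n\bar\sigma}.$$

Now take $N\ge n$ flows with marks of law $\nu^*$, and activate each set $S$ of size $m\le n$ for a time $k(S)/\binom{N-1}{m-1}$. The mean total time is $N\,\mathbb E\tau_n/(n\bar\sigma)$. The service received by flow 1 is the sum over $m$ of the averages of $k(S)$ over the $m$-sets containing 1.

Given $y_1$, the variables $k(S)$ and $k(S')$ are independent when $S\cap S'=\{1\}$, which holds for all but a fraction $O(1/N)$ of the pairs. Truncating $k$ and computing the conditional variance shows that this service tends to 1 in $L^1$ as $N\to\infty$. The missing service can thus be given to the $N$ flows one at a time, in mean time $o(N)$. This proves (10).

Let $\tau(t)$ be the least time needed to serve the flows that arrive in $[0,t]$. By (10), $\lim\tau(t)/t\ge\ell$ almost surely. Under any policy, $\tau(t)$ is at most $W(t)$ plus the time during which the network is nonempty in $[0,t]$. This gives the first assertion. Applied at the instants when the network is empty, the same inequality shows that the time spent empty in $[0,t]$ is at most $\sup_{s\le t}(s-\tau(s))$. If $\ell\ge1$, this is $o(t)$ almost surely, and bounded convergence completes the proof. ∎

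### Proof of Proposition 2

Fix an integer $n\ge1$. The links are $u_{jk}$ and $v_{jk}$, for $1\le j\le m$ and $1\le k\le n$. All pairs of flows conflict, except those on *sparse* pairs of links $\{u_{jk},v_{jk}\}$ and those on *dense* pairs $\{u_{jk},v_{j+1,k'}\}$, with $j<m$ and $k,k'$ arbitrary. A feasible schedule has at most two flows. Sizes are exponential with mean 1, all $\alpha_i$ equal 1, and each link has traffic intensity $r/n$, where $r=(1-2\epsilon)/m$. Thus $\rho=2mr\le2$. Below, $O(1)$ denotes a term bounded in terms of $m$ alone.

The maximum of two independent Poisson variables of mean $\mu$ has mean at most $\mu+\sqrt\mu$. Serving each sparse pair of links in turn therefore gives $\ell(T)\le1-2\epsilon+\sqrt{mn/T}$. We take $T=mn/\epsilon^2$, so that $\ell(T)\le1-\epsilon$ and the network is stable.

*Sparse pairs are used at least half of the time.* In the stationary regime, let $f_0$ be the probability that exactly one flow is active, and $f_j$ the probability of a sparse pair with first index $j$. The mean number of active flows is $2mr\le2-f_0$, so $f_0\le4\epsilon$. Consider the number of active flows on links $v_{ik}$ with $i\le j$, minus the number on links $u_{ik}$ with $i<j$. Its mean is $r$. It equals 1 on sparse pairs with first index $j$, equals 0 on all other pairs, and is at most 1 on single flows. Hence $f_j\ge r-f_0$, and
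$$\sum_{j=1}^mf_j\ge1-2\epsilon-4\epsilon m\ge\frac12 .$$

*This lowers the entropy.* Let $z=\lim t^{-1}\int_0^t\log Z_u\,du$ and let $g$ be as in (9). Both are finite by (4). For feasible $S\subset\Pi_t$, put
$$w(S)=n^{\mathbf 1\{S\text{ is a sparse pair}\}}\prod_{i\in S}(1+a_i/\beta)^{-1-1/m}.$$
The sum $\Sigma_t$ of these weights has mean $O(1)$, because the $mn$ sparse pairs of links each contribute $n(r/n)^2(\beta m)^2$. The distribution (1) is uniform, so Jensen's inequality gives
$$\log Z_t\le\log\Sigma_t-\sum_Sp(S)\log w(S).$$
Moreover, $\int_0^t\sum_i\phi_i\log(1+a_i/\beta)\,du\le G(t)$ by (2). Taking time averages,
$$z\le\Big(1+\frac1m\Big)g-\frac12\log n+O(1). \tag{11}$$

*Dense pairs alone are almost sufficient.* Forbid the sparse pairs. The index $k$ then plays no role, so the resulting model does not depend on $n$. Its load is at most $(m+1)r\le1+1/m$, and its partition function is at most $Z$. Lemma 2 for this model, with $c=1+2/m$, applied to the sets $X_t$ of the original network, gives
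$$g\le(1+2/m)z+O(1). \tag{12}$$

From (11) and (12), $3g/m\ge\frac12\log n-O(1)$. Since $d\ge\sigma$ and $\rho\le2$, we also have $g\le2\log(1/\gamma)+O(1)$. Hence $\log(1/\gamma)\ge\frac m{12}\log n-O(1)$, which is the claim. ∎

### Proof of Proposition 3

We may assume that $\zeta\le1$. Take $c<1$ as in the proof of Theorem 1. We bound the tail of $|X_t|$ uniformly in $t$.

Fix $b\ge1$ and put $\bar a=\kappa e^b$. Let $\Delta\ge0$ be the largest number such that $\int_{t-\Delta}^t\log Z_u\,du\ge b\Delta$, and let $s=t-\Delta$. For any $s'<s$, the averages of $\log Z$ over $[s',t]$ and over $[s',s]$ are both less than $b$. As in (5), the flows of $X_s$ satisfy $a_i(s)\le\bar a$, and those still present at time $t$ satisfy $a_i(t)\le\bar a$. Thus
$$|X_t|\le\#\{i\in\Pi_t:a_i(t)\le\bar a\}+\#\{i:t-\Delta\le t_i\le t\}. \tag{13}$$

If $\Delta>0$, apply Lemma 1 on $[s,t]$. The flows that arrive after $s$ contribute at most $\int_s^tH_u(X_u)\,du$. Using $H\le c\log Z+R$ and dividing by $\Delta$, we get
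$$(1-c)b\le R^*+\sum_{i\in X_s}\psi(\sigma_i/\Delta), \tag{14}$$
where
$$R^*=\sup_{v>0}\frac1v\int_{t-v}^tR_u\,du,\qquad\psi(x)=x\log\Big(1+\frac1{\beta x}\Big)\le\frac{\min(1,\sqrt x)}\beta .$$
By Jensen's inequality and the maximal ergodic inequality, $\mathbb P(R^*>x)\le e^{-\theta x}\,\mathbb Ee^{\theta R_0}$ for every $\theta>0$.

Let $n_0=\lceil e^{8b/\zeta}\rceil$. If $n\le\Delta<n+1$ for an integer $n\ge n_0$, then $X_s$ is contained in
$$E_n=\{i:\ t-n-1-\bar a\sigma_i\le t_i\le t-n\}.$$
The marks of $E_n$ form a Poisson process of intensity $\lambda(1+\bar a\sigma(y))\nu(dy)$. So $|E_n|$ has mean $O(n^{1/8})$, and the number of its flows of size greater than $\sqrt n$ has mean $O(n^{-\zeta/4})$.

Fix an integer $j>4/\zeta$. Outside an event of probability $O(n^{-j\zeta/4})$, the set $E_n$ has at most $n^{1/4}$ flows, fewer than $j$ of which have size greater than $\sqrt n$. The sum in (14) is then at most $(j+1)/\beta$. Summing over $n\ge n_0$,
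$$\mathbb P(\Delta\ge n_0)\le\mathbb P\Big(R^*\ge(1-c)b-\frac{j+1}\beta\Big)+O\big(n_0^{1-j\zeta/4}\big).$$
Since $j$ and $\theta$ are arbitrary, this is $O(n_0^{-k})$ for every $k$ as $b\to\infty$, uniformly in $t$.

When $\Delta<n_0$, (13) bounds $|X_t|$ by the sum of two Poisson variables of mean $O(n_0)$. Hence, for some constant $C$, $\mathbb P(|X_t|>Cn_0)=O(n_0^{-k})$ for every $k$, uniformly in $t$. Letting $t\to\infty$ completes the proof. ∎
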